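# Essential Parts in Boolean Matrix Factorization: A Short Proof of Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belohlavek and Trnecka proved that a Boolean matrix without repeated rows or columns has exactly one minimal set of entries whose coverage by formal concepts forces an exact factorization. They described this set by means of intervals in the concept lattice. We give a short, self-contained proof of their theorem. The idea is to fix an entry and take all the concepts that avoid it. This removes the exchange construction of the original proof and yields both halves of the theorem from one chain of equivalences. The same chain describes all the minimal sets when rows or columns are repeated.

## 1. Introduction

Boolean matrix factorization (BMF) amounts to covering the 1s of a matrix $I$ by rectangles full of 1s. The rectangles may be taken maximal, in which case they are the formal concepts of $I$. Once this is done, covering some entries forces others to be covered, and one may ask which entries need attention at all.

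The answer is the main theorem of Belohlavek and Trnecka [3, Theorem 2]. If $I$ has no repeated rows or columns, there is a unique minimal set of entries whose coverage forces the coverage of $I$. It is the set $\mathcal E(I)$ of entries whose intervals in the concept lattice are minimal. Theorems 3–5 of [3] and the correctness of the GreEss algorithm rest on this result.

In this paper we prove the theorem by looking at the sets of concepts that *fail* to cover $I$. Among the sets that miss a given entry there is a largest one, and only these largest sets need to be tested. Section 2 contains the definitions and discusses earlier work. The entire proof is in Section 3.1 and uses no result from the literature. Section 3.2 adds two by-products.

## 2. Preliminaries and Related Work

### 2.1. Notation and Basic Notions

Let $I$ be a Boolean matrix with the set of rows $X=\{1,\dots,n\}$ and the set of columns $Y=\{1,\dots,m\}$. We identify a matrix with the set of positions of its 1s, so that $I\subseteq X\times Y$ and the entrywise order of matrices is inclusion. The matrix is *clarified* if its rows are pairwise distinct and so are its columns.

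For $C\subseteq X$ and $D\subseteq Y$, put
$$
C^\uparrow=\{j\in Y\mid C\times\{j\}\subseteq I\},\qquad
D^\downarrow=\{i\in X\mid \{i\}\times D\subseteq I\}.
$$
We omit the braces around singletons. Thus $i^\uparrow$ is the $i$th row and $j^\downarrow$ is the $j$th column.

A *formal concept* is a pair $\langle C,D\rangle$ with $C^\uparrow=D$ and $D^\downarrow=C$. The set $\mathcal B(I)$ of all concepts is ordered by inclusion of the first components or, equivalently, by reverse inclusion of the second. Each row $i$ and each column $j$ give a concept:
$$
\gamma(i)=\langle i^{\uparrow\downarrow},i^\uparrow\rangle,\qquad
\mu(j)=\langle j^\downarrow,j^{\downarrow\uparrow}\rangle .
$$
Indeed, $i^{\uparrow\downarrow}$ indexes the rows that contain row $i$, and the intersection of these rows is row $i$ itself. Columns are symmetric.

The *interval* of an entry $p=\langle i,j\rangle$ is
$$
\mathcal I_p=\{c\in\mathcal B(I)\mid \gamma(i)\le c\le\mu(j)\}.
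$$
As in [3], $\mathcal E(I)$ consists of the entries $p$ for which $\mathcal I_p$ is non-empty and is minimal under inclusion among the non-empty intervals of entries.

A concept $\langle C,D\rangle$ *covers* the entries of $C\times D$, all of which belong to $I$. A set $\mathcal F\subseteq\mathcal B(I)$ covers $J$ if each entry of $J$ is covered by a member of $\mathcal F$. In the matrix notation of [3], the entries covered by $\mathcal F$ form the Boolean product $A_{\mathcal F}\circ B_{\mathcal F}$. Hence $\mathcal F$ covers $I$ exactly when $I=A_{\mathcal F}\circ B_{\mathcal F}$.

Call $J\subseteq I$ *sufficient* if every $\mathcal F\subseteq\mathcal B(I)$ that covers $J$ also covers $I$. An *essential part* of $I$ is a sufficient set that is minimal under inclusion.

### 2.2. Related Work

The standard reference on concept lattices is [7], and the use of concepts as factors is developed in [4]. The theorem considered here comes from [3], whose authors credit the sufficiency of $\mathcal E(I)$ to Ganter and Glodeanu [6, p. 130]. Later work applies essential entries iteratively [2] and studies related ways of reducing the number of 1s before factorizing [1].

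The only proof of the full theorem known to us is the one in [3]. It starts with a three-part lemma on intervals and continues with two separate arguments by contradiction, one for sufficiency and one for uniqueness. The second takes an arbitrary cover of a competing set $J$ and distinguishes two cases. In the main case it repairs the cover, exchanging each unwanted concept for new concepts chosen entry by entry.

We keep three elementary facts from that proof:

- an interval consists of the concepts covering its entry;
- every non-empty interval contains a minimal one;
- a non-empty interval determines the contents of its row and column.

The auxiliary cover, the case distinction, the choices and the exchanges all disappear, as does the separate treatment of the two halves.

What replaces them is taking a complement. This device is familiar from the proof that a clutter is determined by its transversals; see [5] for that theory. Likewise, discarding a covering constraint implied by another is the classical dominance rule for covering tables, see e.g. [8]. We claim neither idea as new, and we use no theorem from these sources.

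## 3. Failing Covers and the Essential Part

### 3.1. Uniqueness of the Essential Part

We begin by unfolding the definition of an interval. The resulting statement is the one-entry case of [3, Lemma 1].

**Observation 1.** *$\mathcal I_p$ is the set of concepts covering $p$. It is non-empty if and only if $p\in I$.*

*Proof.* Let $p=\langle i,j\rangle$. A concept $\langle C,D\rangle$ covers $p$ iff $i\in D^\downarrow$ and $j\in C^\uparrow$, iff $D\subseteq i^\uparrow$ and $C\subseteq j^\downarrow$, iff $\gamma(i)\le\langle C,D\rangle\le\mu(j)$. If $p\in I$ then $\gamma(i)$ covers $p$, and otherwise no concept does. ∎

Thus $\mathcal B(I)\setminus\mathcal I_p$ is the largest set of concepts that leaves $p$ uncovered.

**Theorem 1** (Belohlavek and Trnecka). *Let $I$ be clarified. A set $J\subseteq I$ is sufficient if and only if $\mathcal E(I)\subseteq J$. Hence $\mathcal E(I)$ is the unique essential part of $I$.*

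*Proof.* Observation 1 gives $\mathcal E(I)\subseteq I$. For $J\subseteq I$,
$$
\begin{aligned}
J\text{ is sufficient}
&\iff \text{for no } p\in I \text{ does } \mathcal B(I)\setminus\mathcal I_p \text{ cover } J &&(1)\\
&\iff \text{for each } p\in I \text{ there is } q\in J \text{ with } \mathcal I_q\subseteq\mathcal I_p &&(2)\\
&\iff \text{for each } p\in \mathcal E(I) \text{ there is } q\in J \text{ with } \mathcal I_q=\mathcal I_p &&(3)\\
&\iff \mathcal E(I)\subseteq J. &&(4)
\end{aligned}
$$
The reasons are as follows.

1. The sets of concepts that fail to cover $I$ are precisely the subsets of the sets $\mathcal B(I)\setminus\mathcal I_p$ with $p\in I$.
2. The set $\mathcal B(I)\setminus\mathcal I_p$ leaves $q$ uncovered iff it is disjoint from $\mathcal I_q$.
3. The intervals involved are non-empty, and by finiteness each contains a minimal one.
4. The least and greatest elements $\gamma(i)$ and $\mu(j)$ of a non-empty $\mathcal I_{\langle i,j\rangle}$ determine the row $i^\uparrow$ and the column $j^\downarrow$. Since $I$ is clarified, these determine $i$ and $j$. ∎

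**Remark 1.** Clarification enters only in (4). So (3) shows that $\mathcal E(I)$ is sufficient for *every* Boolean matrix, which is the form used later in [3].

It also gives the extension to non-clarified matrices that is mentioned but omitted in [3]. Two entries of $\mathcal E(I)$ have the same interval iff their rows are equal and their columns are equal. By (3), the essential parts of $I$ are exactly the sets consisting of one entry from each class of this equivalence on $\mathcal E(I)$.

**Remark 2.** Steps (3) and (4) each use one hypothesis, and neither hypothesis can be dropped. The non-clarified matrix $(1\ \ 1)$ has two essential parts. The relation $<$ on $\mathbb Q$, viewed as an infinite matrix, is clarified, but $i<k<l<j$ implies $\emptyset\ne\mathcal I_{\langle k,l\rangle}\subsetneq\mathcal I_{\langle i,j\rangle}$. For this relation $\mathcal E(I)$ is empty and is not sufficient.

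**Example 1.** Take the matrix
$$
I=\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix}
$$
with rows $1,2,3$ and columns $a,b,c$. Its concepts are
$$
s=\langle\{2\},\{a,b,c\}\rangle,\quad
u=\langle\{1,2\},\{a,b\}\rangle,\quad
v=\langle\{2,3\},\{b,c\}\rangle,\quad
t=\langle\{1,2,3\},\{b\}\rangle .
$$
Writing each interval in the place of its entry gives
$$
\begin{pmatrix}
\{u\}&\{u,t\}&\emptyset\\
\{s,u\}&\{s,u,v,t\}&\{s,v\}\\
\emptyset&\{v,t\}&\{v\}
\end{pmatrix},
$$
so $\mathcal E(I)=\{\langle1,a\rangle,\langle3,c\rangle\}$. Every set of concepts that fails to cover $I$ lies in $\{s,v,t\}$ or in $\{s,u,t\}$. The first of these misses only $\langle1,a\rangle$ and the second only $\langle3,c\rangle$. A subset of $I$ is therefore sufficient exactly when it contains both entries.

### 3.2. Small Witnesses and Approximate Factorizations

The sets $\mathcal B(I)\setminus\mathcal I_p$ may be exponentially large. The next theorem shows that $n+m-2$ explicit concepts are enough to witness that an entry cannot be omitted. The equivalence of (a) and (b) is, for clarified matrices, the criterion stated without proof in [3, Lemma 2].

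**Theorem 2.** *Let $I$ be clarified and let $p=\langle i,j\rangle\in I$. The following are equivalent.*

(a) *$p\in\mathcal E(I)$.*

(b) *No $k\ne i$ satisfies $j\in k^\uparrow\subseteq i^\uparrow$, and no $l\neq j$ satisfies $i\in l^\downarrow\subseteq j^\downarrow$.*

(c) *The set $\mathcal W=\{\gamma(k)\mid k\ne i\}\cup\{\mu(l)\mid l\ne j\}$ covers exactly the entries of $I\setminus\{p\}$.*

*Proof.* By Theorem 1, (a) says that $I\setminus\{p\}$ is not sufficient. In particular, (c) implies (a).

Suppose (b) fails. By symmetry we may assume $j\in k^\uparrow\subseteq i^\uparrow$ for some $k\ne i$. Then $\langle k,j\rangle\in I\setminus\{p\}$. Any concept $\langle C,D\rangle$ covering this entry has $j\in D\subseteq k^\uparrow\subseteq i^\uparrow$, so it covers $p$. Thus $I\setminus\{p\}$ is sufficient and (a) fails.

Finally, assume (b). An entry $\langle k,l\rangle\in I\setminus\{p\}$ is covered by both $\gamma(k)$ and $\mu(l)$, and at least one of them is in $\mathcal W$. On the other hand, $\gamma(k)$ covers $p$ iff $j\in k^\uparrow\subseteq i^\uparrow$, and $\mu(l)$ covers $p$ iff $i\in l^\downarrow\subseteq j^\downarrow$. So $\mathcal W$ does not cover $p$, which proves (c). ∎

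**Remark 3.** For $\varepsilon\ge0$, call $J\subseteq I$ *$\varepsilon$-sufficient* if every set of concepts covering $J$ leaves at most $\varepsilon$ entries of $I$ uncovered. The minimal such sets are the $\varepsilon$-essential matrices of [3].

The largest set of concepts that misses all entries of a set $S$ is $\mathcal B(I)\setminus\bigcup_{p\in S}\mathcal I_p$. Steps (1) and (2) therefore show that $J$ is $\varepsilon$-sufficient iff for each $S\subseteq I$ with $|S|=\lfloor\varepsilon\rfloor+1$ there is $q\in J$ with
$$
\mathcal I_q\subseteq\bigcup_{p\in S}\mathcal I_p .
$$
Uniqueness does not extend to this setting. For the $2\times2$ identity matrix and $\varepsilon=1$, each diagonal entry alone is a minimal $\varepsilon$-sufficient set.

## 4. Conclusions

A set of entries is sufficient exactly when it is covered by none of the sets $\mathcal B(I)\setminus\mathcal I_p$, $p\in I$. The theorem of Belohlavek and Trnecka follows from this by one use of finiteness and one use of clarification. The same test applies to non-clarified matrices and to approximate factorizations. For $\varepsilon\ge1$ it involves unions of intervals, and a natural next question is whether it can be expressed through rows and columns alone, as in Theorem 2.
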